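# A Short Proof of the Subgraph Counting Bounds under Shuffle Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Yi (CCS 2025) gave one-round protocols that count triangles, 4-cycles and 3-hop paths under edge shuffle differential privacy (DP), on $n$-node graphs with a public degree bound $d$. Their proof combines a correlated negative binomial mechanism, amplification by sampling, advanced composition, group privacy and an auxiliary graph. We obtain their guarantees from different protocols whose analysis needs none of these tools. Each count is padded with shifted, truncated Gaussian noise and then transmitted as a Poisson number of messages. The analyst's view is therefore a post-processing of the padded counts, whatever the sampling rate. The proof is self-contained. Up to logarithmic factors, it recovers the full trade-off between variance and communication, including the dependence on $\varepsilon\le 2$. It also lowers the expected communication for triangles from $\tilde O(n+d^{1.5})$ to $\tilde O(n)$ bits per node.

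**Keywords:** Differential privacy; Shuffle model; Subgraph counting

## 1 Introduction

In distributed subgraph counting, every node knows its own neighbors, and an untrusted analyst wants the number of copies of a small pattern. Under shuffle DP, the nodes' messages reach the analyst in random order, and together they must reveal little about any one edge.

Fang and Yi [7] showed that this anonymity gives better one-round error bounds than those known under local DP. They express each count as an inner product of two vectors and estimate the vectors independently. The hard part is to release a vector of wedge counts privately with few messages. They run the mechanism of Ghazi et al. [10] on every coordinate, strengthen its guarantee through amplification by sampling [1], and combine the coordinates by advanced composition [5]. For paths, they also build an auxiliary graph and apply group privacy.

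We keep their inner products and replace this whole chain by one lemma (Lemma 3.2). The idea is to add the noise first and to sample afterwards. A node that holds weight $a\ge 0$ on a label sends $\mathrm{Poi}(qa)$ copies of that label. Independent Poisson variables add, so the law of the shuffled messages depends only on the total weight of each label. If the totals are already private, then so are the messages. The rate $q$ does not enter the privacy calculation, which reduces to one Gaussian density ratio and a union bound.

### 1.1 Our Results

Consider graphs with $n\ge3$ nodes and maximum degree at most $d$. Let $0<\varepsilon\le2$ and $0<\delta<1$, and put

$$s=\frac{\sqrt d\,\ln(n/\delta)}{\varepsilon}.$$

For every rate $q=\Omega(1/s)$, we give one-round $(\varepsilon,\delta)$-edge shuffle DP protocols with unbiased outputs and the bounds in Table 1. The notation $\tilde O$ hides only powers of $\log(n/(\varepsilon\delta))$.

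**Table 1: The guarantees proved in Section 4.** The analyst's expected time is bounded by $n$ times the last column.

| Count | Variance | Expected bits per node |
|---|---|---|
| Triangles, $C_\triangle$ | $O\big(\frac{nd^3}{\varepsilon^2}\big)+\tilde O\big(\frac{n^2d}{\varepsilon^4}\big)$ | $\tilde O\big(qd^2+\frac{qn\sqrt d}{\varepsilon}\big)$ |
| 4-cycles, $C_\square$ | $\frac1q\,O(nd^4)+\tilde O\big(\frac{nd^4}{\varepsilon^2}+\frac{n^2d^2}{\varepsilon^4}\big)$ | $\tilde O\big(qd^2+\frac{qn\sqrt d}{\varepsilon}\big)$ |
| 3-hop paths, $C_\sqcup$ | $\frac1q\,O\big(nd^4+\frac{nd^2}{\varepsilon^2}\big)+\tilde O\big(\frac{nd^4}{\varepsilon^2}+\frac{nd^2}{\varepsilon^4}\big)$ | $\tilde O\big(qd^2+\frac{qd}{\varepsilon}\big)$ |

Taking $\varepsilon=\Theta(1)$ and $q=1/\sqrt d$ gives the main result of [7]. For triangles and 4-cycles, the variances are $\tilde O(n^2d+nd^3)$ and $\tilde O(n^2d^2+nd^{4.5})$, with $\tilde O(n+d^{1.5})$ bits per node. For paths, the variance is $\tilde O(nd^{4.5})$, with $\tilde O(d^{1.5})$ bits per node. Section 4.4 checks that Table 1 also covers the general bounds in Theorems 4.1–4.9 of [7].

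*Limitations.* We prove these guarantees for new protocols and do not reanalyze the randomizers of [7]. The hidden logarithmic factors differ, since our variances involve $\log n$ as well as $\log(1/\delta)$. We make no claim about concrete performance. As in [7], privacy assumes the degree bound, nodes know their own indices, and $C_\sqcup$ includes the paths that close into a triangle.

### 1.2 Related Work

Imola, Murakami and Chaudhuri [12] introduced the use of shuffled wedges for counting triangles and 4-cycles. The three product estimators in Section 4, and the form of their variance calculations, are those of Fang and Yi [7]. We know of no other proof of their bounds. Under local DP, Eden et al. [6] analyze one-round triangle counting, and Chen and Peng [3] obtain smaller errors than those above by using several rounds.

The ingredients of our summation protocol are familiar. The Gaussian mechanism and its analysis are standard [4, 5], and Poissonization is a classical device. Ghazi et al. [9] observed that unary messages with nonnegative noise give the analyst exactly the output of a central mechanism. They also noted that plain Poisson noise costs as many messages as its variance, which led them to negative binomial noise. Our random Poisson intensity serves the same purpose.

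Case, Honaker and Movahedi [2] study padding with nonnegative noise. Dummy messages are combined with sampling by Murakami, Sei and Eriguchi [13], whose shuffler adds the dummies, and by Feldman, McMillan and Talwar [8]. Both works sample the real data before adding dummies and use the sampling for amplification. Our contribution is to sample data and padding together, and to show that this suffices for all three bounds of [7].

## 2 Preliminaries

### 2.1 Shuffle DP in Graphs

An instance $I$ is a simple graph on $[n]$ with adjacency bits $x_{ij}$ and degrees $d_i\le d$, where $1\le d\le n$. We write $I\sim I'$ if the two instances differ in one edge. The parameters $n,\varepsilon,\delta,s$ are as in Section 1.1. In particular, $s\ge1/2$.

**Definition 2.1.** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if, for all $I\sim I'$ and all measurable $S$,

$$\Pr[\mathcal M(I)\in S]\le e^\varepsilon\Pr[\mathcal M(I')\in S]+\delta .$$

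In a one-round protocol, each node computes messages from its index, its adjacency vector and its private coins. The protocol is *$(\varepsilon,\delta)$-edge shuffle DP* if the multiset of all messages is $(\varepsilon,\delta)$-DP.

### 2.2 Elementary Facts

We use two textbook properties of DP [5] and include their proofs.

**Lemma 2.2.** (a) Applying a fixed randomized map to the output of a DP mechanism preserves its guarantee. (b) If $\mathcal M$ is $(\varepsilon/2,\delta)$-DP and $\mathcal B$ is an independent, discrete, $(\varepsilon/2,0)$-DP mechanism, then $(\mathcal M,\mathcal B)$ is $(\varepsilon,\delta)$-DP.

*Proof.* (a) Let $h(y)$ be the probability that the map sends $y$ into $S$. Integrate the DP inequality for the set $\{h>r\}$ over $r\in[0,1]$.

(b) With $S_b=\{y:(y,b)\in S\}$, the probability of $S$ under $I$ is at most

$$\sum_b\Pr[\mathcal B(I)=b]\;e^{\varepsilon/2}\Pr[\mathcal M(I')\in S_b]+\delta .$$

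Now use $\Pr[\mathcal B(I)=b]\le e^{\varepsilon/2}\Pr[\mathcal B(I')=b]$. ∎

If random variables $A_\ell,B_\ell$ are mutually independent, then $\sum_\ell A_\ell B_\ell$ has mean $\sum_\ell\mathbb E[A_\ell]\,\mathbb E[B_\ell]$ and variance

$$\sum_\ell\Big(\mathrm{Var}[A_\ell]\,\mathbb E[B_\ell^2]+\mathbb E[A_\ell]^2\,\mathrm{Var}[B_\ell]\Big)\le\sum_\ell\mathbb E[A_\ell^2]\,\mathbb E[B_\ell^2].\tag{1}$$

## 3 Main Building Blocks

Every message below has expected length $\tilde O(1)$, including a tag that names its building block. It therefore suffices to count messages.

### 3.1 Adjacency and Degree Estimation

We use the discrete Laplace mechanism [11]. Let $\Pr[L=k]\propto e^{-\varepsilon|k|/4}$ for $k\in\mathbb Z$. To report adjacency bits, node $i$ sends $\tilde x_{ij}=x_{ij}+L$ for each $j>i$. To report degrees, it sends $\tilde d_i=d_i+L$. Each report uses a fresh copy of $L$ and carries its indices.

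**Lemma 3.1.** Each of the vectors $\tilde x$ and $\tilde d$ is $(\varepsilon/2,0)$-DP. Its coordinates are independent and unbiased, with variance at most $32/\varepsilon^2$.

*Proof.* One edge changes either true vector by at most $2$ in $\ell_1$ norm. The probability of any output thus changes by a factor of at most $e^{\varepsilon/2}$. The noise is symmetric, with variance $1/(2\sinh^2(\varepsilon/8))\le32/\varepsilon^2$. ∎

### 3.2 Vector Sum Estimation

Suppose that each node $v$ computes a vector $f^v\in\mathbb R_{\ge0}^N$ from its own data. Let $F=\sum_vf^v$, and assume that $\|F(I)-F(I')\|_2\le\Delta$ whenever $I\sim I'$, for a public $\Delta>0$.

#### 3.2.1 Mechanism

Fix a rate $q>0$ and set

$$t=\sqrt{2\ln(5N/\delta)},\qquad \sigma=4t\Delta/\varepsilon,\qquad \mu=t\sigma .$$

> **Algorithm 1: The local randomizer of node $v$**
>
> For each label $\ell\in[N]$, independently:
>
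> 1. Set $a=f^v_\ell$.
> 2. If $\ell\equiv v\pmod n$, draw $G_\ell\sim\mathcal N(0,\sigma^2)$, let $Z_\ell=G_\ell\cdot\mathbb I[\,|G_\ell|\le\mu\,]$, and add the *pad* $\mu+Z_\ell\ge0$ to $a$.
> 3. Send $\mathrm{Poi}(qa)$ copies of $\ell$.

The analyst counts the number $Y_\ell$ of copies of $\ell$ and computes $\tilde F_\ell=Y_\ell/q-\mu$.

#### 3.2.2 Analysis

**Lemma 3.2.** For every $q>0$:

(a) Algorithm 1 is $(\varepsilon/2,\delta)$-edge shuffle DP.

(b) The estimates $\tilde F_\ell$ are independent and unbiased, with $\mathrm{Var}[\tilde F_\ell]\le\sigma^2+(F_\ell+\mu)/q$.

(c) Node $v$ sends at most $q(\|f^v\|_1+\mu\lceil N/n\rceil)$ messages in expectation.

*Proof.* A sum of independent Poisson variables is Poisson. Hence, given $Z$, the counts are independent and

$$Y_\ell\sim\mathrm{Poi}\big(q(F_\ell+Z_\ell+\mu)\big).\tag{2}$$

The $Z_\ell$ are independent and symmetric, with variance at most $\sigma^2$. This gives (c), and the laws of total expectation and total variance give (b).

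For (a), note that $Y$ determines the multiset of messages. By (2), $Y$ is obtained from $F+Z$ by a fixed randomized map. By Lemma 2.2(a), it suffices to show that $F+Z$ is $(\varepsilon/2,\delta)$-DP.

Let $F$ and $F'$ come from neighboring instances, and let $u=F-F'$. A centered Gaussian exceeds $t$ standard deviations in absolute value with probability at most $\eta:=e^{-t^2/2}=\delta/(5N)$. So, except with probability $\eta$, the log-ratio of the densities of $F+G$ and $F'+G$ at the point $F+G$ satisfies

$$\frac{\|G+u\|_2^2-\|G\|_2^2}{2\sigma^2}=\frac{\langle G,u\rangle}{\sigma^2}+\frac{\|u\|_2^2}{2\sigma^2}\le\frac{t\Delta}{\sigma}+\frac{\Delta^2}{2\sigma^2}=\frac\varepsilon4+\frac{\varepsilon^2}{32t^2}\le\frac\varepsilon2 .$$

It follows that $\Pr[F+G\in S]\le e^{\varepsilon/2}\Pr[F'+G\in S]+\eta$ for every $S$. A union bound gives $\Pr[Z\ne G]\le N\eta$, so

$$\Pr[F+Z\in S]\le e^{\varepsilon/2}\Pr[F'+Z\in S]+(1+N+e^{\varepsilon/2}N)\,\eta .$$

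Since $e^{\varepsilon/2}<3$, the last term is at most $5N\eta=\delta$. ∎

*Remark (not used below).* The assignment of labels to nodes can be avoided. Let every node add a fresh pad to every label independently with probability $\rho=\min(1,t^2/n)$, and let the analyst subtract $n\rho\mu$ instead of $\mu$. Some label receives no pad with probability at most $Ne^{-t^2}\le\delta/5$. Otherwise, condition on who pads what and on all but one pad per label. The view is again a post-processing of $F+Z$, so this variant is $(\varepsilon/2,6\delta/5)$-DP. The total pad on a label has mean at most $t^2\mu$ and variance at most $4t^2\mu^2$, so (b) and (c) lose only logarithmic factors.

### 3.3 Wedge Frequency Estimation

For a pair $e=\{i,j\}$, let $w_e$ be the number of wedges (2-hop paths) with endpoints $i$ and $j$. Let $p_i$ be the number of wedges with endpoint $i$. Then

$$w_e=\sum_vx_{vi}x_{vj},\qquad p_i=\sum_{e\ni i}w_e=\sum_vx_{vi}(d_v-1).$$

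Both $w$ and $p$ are sums of nonnegative vectors, one known to each node $v$ and each of $\ell_1$ norm at most $d^2$. Moreover, $w_e\le d$ and $p_i\le d^2$. In particular,

$$\sum_ew_e^k\le nd^{k+1}\qquad(k\ge1).\tag{3}$$

**Lemma 3.3.** Let $q=\Omega(1/s)$. Algorithm 1 applies to $w$, and to the doubled vector $(w,w)$, with $\Delta=2\sqrt d$. Each node then sends $O(q(d^2+ns))$ messages in expectation, and each estimate of $w_e$ satisfies

$$\mathrm{Var}[\tilde w_e]\le w_e/q+O(s^2)=O(w_e^2+s^2).\tag{4}$$

Algorithm 1 also applies to $p$, with $\Delta=4d$. Each node then sends $O(q(d^2+\sqrt d\,s))$ messages in expectation, and

$$\mathrm{Var}[\tilde p_i]\le d^2/q+O(ds^2).\tag{5}$$

*Proof.* Insert an edge $\{a,b\}$. This adds one to $w_{\{b,i\}}$ for each old neighbor $i$ of $a$, and to $w_{\{a,i\}}$ for each old neighbor $i$ of $b$. These pairs are distinct, there are at most $2d$ of them, and no other coordinate changes. So $w$ and $(w,w)$ move by at most $2\sqrt d$ in $\ell_2$ norm. Each pair contributes to two coordinates of $p$, so $p$ moves by at most $4d$ in $\ell_1$ norm, and hence in $\ell_2$ norm.

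In all cases $N\le n^2$. Thus $\sigma\le\mu=4t^2\Delta/\varepsilon$, and $\mu$ is $O(s)$ for $w$ and $(w,w)$, and $O(\sqrt d\,s)$ for $p$. Apply Lemma 3.2, using $1/q=O(s)$ and $2w_es\le w_e^2+s^2$. ∎

## 4 Subgraph Counting

Following [7], we estimate

$$C_\triangle=\sum_ew_ex_e,\qquad C_\square=\sum_ew_e(w_e-1),\qquad C_\sqcup=\sum_ip_i(d_i-1),$$

where $e$ ranges over all pairs of nodes. The first sum counts every triangle three times, and the second counts every 4-cycle four times. The third counts every 3-hop path once in each direction, with its two ends allowed to coincide.

Except in Section 4.1.3, we assume $q\ge c/s$ for a fixed constant $c>0$. Implied constants may depend on $c$. Different building blocks use independent coins and run in the same round.

### 4.1 Triangle Counting

#### 4.1.1 Mechanism

The nodes run Algorithm 1 on $w$ and report $\tilde x$. The analyst outputs $\tilde C_\triangle=\sum_e\tilde w_e\tilde x_e$.

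#### 4.1.2 Analysis

**Theorem 4.1.** For $\varepsilon\le2$ and $q=\Omega(1/s)$, this protocol is $(\varepsilon,\delta)$-edge shuffle DP and unbiased, with

$$\mathrm{Var}[\tilde C_\triangle]=O\!\left(\frac{nd^3}{\varepsilon^2}\right)+\tilde O\!\left(\frac{n^2d}{\varepsilon^4}\right).$$

Each node sends $\tilde O(qd^2+qn\sqrt d/\varepsilon)$ bits in expectation.

*Proof.* Privacy follows from Lemmas 3.1, 3.2(a) and 2.2(b). Independence gives unbiasedness. Since $\mathbb E[\tilde x_e^2]=O(1/\varepsilon^2)$, equations (1), (4) and (3) give

$$\mathrm{Var}[\tilde C_\triangle]=O\Big(\varepsilon^{-2}\sum_e(w_e^2+s^2)\Big)=O\big((nd^3+n^2s^2)/\varepsilon^2\big).$$

Besides the messages counted in Lemma 3.3, a node sends at most $n=O(qns)$ reports. ∎

#### 4.1.3 Improvement of Communication Cost

Lemma 3.2 holds at every rate, so we may also use a smaller one.

**Corollary 4.2.** For $\varepsilon\le 2$ and $q=n/(d^2+ns)$, the privacy and accuracy claims of Theorem 4.1 still hold, and each node sends $O(n)$ messages in expectation.

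*Proof.* Privacy and unbiasedness do not depend on $q$, and we still have $\sigma\le\mu=O(s)$. By Lemma 3.2, a node sends at most $n+O(q(d^2+ns))=O(n)$ messages in expectation, and

$$\sum_e\mathbb E[\tilde w_e^2]=O\big(nd^3+n^2s^2+(nd^2+n^2s)/q\big).$$

The last term equals $(d^2+ns)^2\le2nd^3+2n^2s^2$. Now apply (1) as before. ∎

### 4.2 4-cycle Counting

#### 4.2.1 Mechanism

The nodes run Algorithm 1 once, on $(w,w)$. This gives two estimates $\tilde w_e$ and $\tilde w'_e$ of each $w_e$. The analyst outputs $\tilde C_\square=\sum_e\tilde w_e(\tilde w'_e-1)$.

#### 4.2.2 Analysis

**Theorem 4.3.** For $\varepsilon\le2$ and $q=\Omega(1/s)$, this protocol is $(\varepsilon,\delta)$-edge shuffle DP and unbiased, with

$$\mathrm{Var}[\tilde C_\square]=\frac1q\,O(nd^4)+\tilde O\!\left(\frac{nd^4}{\varepsilon^2}+\frac{n^2d^2}{\varepsilon^4}\right).$$

Each node sends $\tilde O(qd^2+qn\sqrt d/\varepsilon)$ bits in expectation.

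*Proof.* Lemmas 3.2 and 3.3 give privacy and the communication bound. Independence gives unbiasedness. Let $V_e$ be the common variance of $\tilde w_e$ and $\tilde w_e'$. By (1) and the two bounds in (4), the pair $e$ contributes

$$V_e\big((w_e-1)^2+V_e+w_e^2\big)=O(V_ew_e^2+V_es^2)=O(w_e^3/q+s^2w_e^2+s^4)$$

to the variance. By (3), these terms sum to $O(nd^4/q+nd^3s^2+n^2s^4)$. ∎

### 4.3 3-hop Path Counting

#### 4.3.1 Mechanism

The nodes run Algorithm 1 on $p$ and report $\tilde d$. The analyst outputs $\tilde C_\sqcup=\sum_i\tilde p_i(\tilde d_i-1)$.

#### 4.3.2 Analysis

**Theorem 4.4.** For $\varepsilon\le2$ and $q=\Omega(1/s)$, this protocol is $(\varepsilon,\delta)$-edge shuffle DP and unbiased, with

$$\mathrm{Var}[\tilde C_\sqcup]=\frac1q\,O\!\left(nd^4+\frac{nd^2}{\varepsilon^2}\right)+\tilde O\!\left(\frac{nd^4}{\varepsilon^2}+\frac{nd^2}{\varepsilon^4}\right).$$

Each node sends $\tilde O(qd^2+qd/\varepsilon)$ bits in expectation.

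*Proof.* Privacy and unbiasedness follow as in Theorem 4.1. By (1), (5) and Lemma 3.1, each of the $n$ terms has variance at most

$$\left(\frac{d^2}{q}+O(ds^2)\right)\left(d^2+\frac{32}{\varepsilon^2}\right)+\frac{32d^4}{\varepsilon^2}.$$

Substituting $ds^2=\tilde O(d^2/\varepsilon^2)$ gives the variance bound. Besides the messages counted in Lemma 3.3, a node sends one report, and $1=O(qs)$. ∎

### 4.4 Summary

The analyst makes one pass over the messages and one over the labels. There are at most $n^2$ labels for triangles and 4-cycles, and $n$ for paths. Since $qs=\Omega(1)$, the expected time is bounded by $n$ times the communication bound, up to logarithmic factors. This completes the proof of Table 1.

It remains to compare Table 1 with Theorems 4.1–4.9 of [7].

- Their accuracy and communication bounds assume $\varepsilon<2$ and $\ln(1+(e^{\varepsilon''}-1)/q)=O(1)$, where $\varepsilon''=\Theta\big(\varepsilon/\sqrt{d\log(2/\delta)}\big)$. This forces $q=\Omega(\varepsilon'')=\Omega(1/s)$, so every rate they allow is covered. The choices $q=1$ and $q=1/\sqrt d$ both satisfy $qs\ge1/2$.
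- For 4-cycles and paths, they have $(1-q)/q$ where we have $1/q$. The difference contributes $O(nd^4)$ for 4-cycles and $O(nd^4+nd^2/\varepsilon^2)$ for paths. Since $\varepsilon\le2$, the remaining terms absorb it.
- For $\varepsilon>2$ they assert only privacy, which our protocols provide when run with $\varepsilon=2$.

## 5 Future Work

The union bound in Lemma 3.2 introduces factors of $\log n$ into the variance. It would be useful to find a pad that removes them and has an equally short analysis, and to compare the resulting protocols with those of [7] on real graphs.
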